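\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{rek}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indist}{\xrightarrow{d}}
\newcommand{\inprob}{\xrightarrow{p}}

\begin{document}

\title{\Large\textbf{A Short Proof of a Corrected Limit Theorem for\\ Transfer Learning with General Estimating Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan and Chen (2024) state that their empirical likelihood estimator under covariate shift is asymptotically normal and efficient, without sample splitting, once two nuisance estimators are consistent and the product of their errors is $o_p(N^{-1/2})$. We show that this statement is false as printed, by an example that uses their estimators and meets their conditions. We then give a short proof of a corrected theorem in fixed dimensions. Under added compactness, boundedness, moment and continuity conditions, the nuisance estimators affect the first-order expansion through one explicit sum, provided that this sum is bounded in probability. When it tends to zero, the claimed normal limit holds, and so does Wilks' theorem, with as many degrees of freedom as there are parameters. The sum tends to zero if the imputation model alone is cross-fitted, or if that model is fitted on the whole sample within a suitably bounded class of small enough pseudo-dimension. The proof of the corrected theorem does not solve for a Lagrange multiplier or differentiate the likelihood. Its only limit theorems are the law of large numbers and the central limit theorem.
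\end{abstract}

\section{Introduction}

Responses are often recorded in one population while inference is wanted for another. Under covariate shift, the source law $P$ and the target law $Q$ of $Z=(X,Y)$ have the same conditional distribution of $Y$ given $X$, and only $X$ is seen in the target sample. Yan and Chen (2024), henceforth YC, study a $p$-dimensional parameter defined by $r$ general estimating equations $\E_Q\{g(Z,\theta_0)\}=0$. They combine an estimated density ratio with multiple imputation in an orthogonal moment function, and maximize the resulting empirical likelihood (EL).

Their main result, Theorem 5.1, asserts that $\sqrt N(\wh\theta-\theta_0)\indist\cN(0,\Sigma)$, where $\Sigma$ is the efficiency bound, under assumptions on the nuisance estimators that concern only their empirical $L_2$ errors. Their Theorem 5.2 asserts a $\chi^2_r$ limit for the EL ratio.

Neither assertion holds in that generality, so we cannot prove them as printed. An imputation model can fit its own training points slightly differently from other points. The difference can be negligible in $L_2$ and still exceed $N^{-1/2}$ on average. We isolate this effect in a sum $B_N$ and prove the normal limit with two additions: a regularity assumption (Condition \ref{con:3}), and $B_N=o_p(1)$. The EL ratio then has $p$ degrees of freedom.

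\subsection{Related works}

\paragraph*{Covariate shift and missing data}
The moment function is of the augmented weighting type of Robins et al.\ (1994). The efficiency bound is due to Chen et al.\ (2008), and the imputation scheme follows Wang and Chen (2009). Bias from reusing observations, and its removal by cross-fitting, are well known (Chernozhukov et al., 2018; Newey and Robins, 2018). Theory without splitting uses stability (Chen et al., 2022) or complexity bounds (see Chen and Chiang, 2026, and the references there). The bounds in Section \ref{sec:nuis} adapt the cross-fitting and complexity arguments. We also use the familiar fact that weights computed without the responses may be conditioned on, as in Athey et al.\ (2018).

\paragraph*{Empirical likelihood}
The standard proofs (Qin and Lawless, 1994; Newey and Smith, 2004) show that a Lagrange multiplier exists, bound it, and expand the joint first-order conditions for the multiplier and the parameter. Estimated nuisance functions are treated by Hjort et al.\ (2009), Bravo et al.\ (2020) and Peng and Schick (2013, 2018), the last through a uniform local quadratic expansion.

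The closest argument to ours that we know is Lemma 1 of Namkoong (2026), which bounds a divergence profile above by explicit weights and below by convex duality. Our Lemma \ref{lem:el}(ii) is a version of that argument, and its weights are those of the Euclidean likelihood (Owen, 2001). The test direction in Lemma \ref{lem:el}(i) comes from Newey and Smith (2004). The finite-net step follows Newey (1991), and the final comparison of two quadratic forms follows Pakes and Pollard (1989). The supplement containing the proofs of YC was not available to us, so our comparisons are with the works just listed.

\subsection{Our contributions}

First, we give a short and self-contained proof of the corrected theorem. One application of $\log x\le x-1$ both localizes the global maximizer and gives the lower half of the quadratic approximation. The numbers used for that lower half, with their signs reversed, give feasible weights and hence the upper half. This removes the convex hull argument, the analysis of the multiplier and the first-order conditions. On the nuisance side, a single second-moment calculation handles the density ratio. The required uniform limits all follow from one Lipschitz property.

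Second, we give the counterexample and two sufficient conditions for $B_N=o_p(1)$. The example shows that our whole-sample bound on $B_N$ is sharp up to a factor $\sqrt{\log N}$.

\subsection{Organization}

Section \ref{sec:setup} gives the setup. Section \ref{sec:orth} decomposes the moment function, and Section \ref{sec:nuis} bounds $B_N$. The main theorem and the counterexample are in Section \ref{sec:el}, followed by a discussion in Section \ref{sec:disc}. Appendix \ref{app:main} contains the whole proof of the main theorem, and Appendix \ref{app:rest} contains the other proofs. No result of YC is used in any proof.

\section{Notation and problem setup}\label{sec:setup}

We write $\norm{\cdot}$ for the Euclidean or operator norm, $v^{\otimes2}=vv\T$, and $\partial$ for the derivative in $\theta$. For an array $a=(a_1,\dots,a_N)$ let $\norm{a}_N^2=N^{-1}\sum_i\norm{a_i}^2$. A function of $x$ is identified with its array of values at $X_1,\dots,X_N$. The constant $C$ may change from line to line. The dimensions $d$ of $X$, $p$ of $\theta$ and $r$ of $g$ are fixed, and all estimators are taken to be measurable.

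The vectors $W_i=(X_i,Y_i,\delta_i)$, $i\le N$, are i.i.d.\ with $\Prob(\delta_i=1)=\tau\in(0,1)$. The law of $Z_i=(X_i,Y_i)$ is $P$ given $\delta_i=0$ and $Q$ given $\delta_i=1$, and $Y_i$ is observed only if $\delta_i=0$. Put
\[
\mu(\theta)=\E_Q\{g(Z,\theta)\},\qquad m_0(x,\theta)=\E\{g(Z,\theta)\mid X=x\}.
\]

\begin{con}\label{con:1}
The laws $P_X$ and $Q_X$ have densities $p_0$ and $q_0$ on a compact set, with ratio $r_0=q_0/p_0=dQ_X/dP_X$, and $P_{Y|X}=Q_{Y|X}$.
\end{con}

\begin{con}\label{con:2}
(i) The only zero of $\mu$ in $\Theta$ is an interior point $\theta_0$.
(ii) $\E_Q\sup_{\theta\in\Theta}\norm{g(Z,\theta)}^2<\infty$.
(iii) $\E_Q\{g(Z,\theta_0)^{\otimes2}\}$ is nonsingular.
(iv) On a neighborhood $U$ of $\theta_0$, each $g(z,\cdot)$ is $C^1$ and $\E_Q\sup_{\theta\in U}\norm{\partial g(Z,\theta)}<\infty$. The matrix $\Gamma=\E_Q\{\partial g(Z,\theta_0)\}$ has rank $p$.
\end{con}

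These are Conditions 1 and 2 of YC, except that we need only two moments in (ii) and need (iii) only at $\theta_0$.

Let $\wh r$ estimate $r_0$. Given imputed responses $\tilde Y_i^1,\dots,\tilde Y_i^\kappa$ at each $X_i$, set
\[
\wh m(X_i,\theta)=\frac1\kappa\sum_{\nu=1}^\kappa g(X_i,\tilde Y_i^\nu,\theta).
\]
The errors are $\cE_N(\wh r)=\norm{\wh r-r_0}_N$ and $\cE_N(\wh m_\theta)=\norm{\wh m(\cdot,\theta)-m_0(\cdot,\theta)}_N$. The latter is within a factor $\sqrt r$ of the coordinatewise sum used by YC. The rate assumption is
\begin{equation}\label{eq:rate}
\cE_N(\wh r)+\cE_N(\wh m_\theta)=o_p(1)\ \text{ for each }\theta\in\Theta,\qquad
\cE_N(\wh r)\,\cE_N(\wh m_{\theta_0})=o_p(N^{-1/2}).
\end{equation}
This is the assumption of YC, with the product rate required only at $\theta_0$.

To state the remaining condition, define for small $\epsilon>0$
\[
\omega_\epsilon(z)=\sup_{\norm{\theta-\theta'}\le\epsilon}\norm{g(z,\theta)-g(z,\theta')}^2
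+\sup_{\norm{\theta-\theta_0}\le\epsilon}\norm{\partial g(z,\theta)-\partial g(z,\theta_0)}.
\]

\begin{con}\label{con:3}
(i) $\Theta$ is compact and each $g(z,\cdot)$ is continuous.
(ii) The functions $r_0$ and $\wh r$ take values in a fixed interval $[0,M]$, and $\wh r$ is computed from $(X_i,\delta_i)_{i\le N}$ and possibly independent random numbers. The two suprema in Condition \ref{con:2} are also integrable under $P$.
(iii) $\lim_{\epsilon\to0}\limsup_N\,(N\kappa)^{-1}\sum_{i,\nu}\E\,\omega_\epsilon(X_i,\tilde Y_i^\nu)=0$.
\end{con}

Condition \ref{con:3} is not among the hypotheses of YC's Theorem 5.1, but it is close to their working framework. Part (i) is assumed by Newey and Smith (2004), to whom they refer for regularity. Their density ratio estimator uses no responses, and the bounds in (ii) are in their Conditions 3 and 4. The moments under $P$ are automatic if $r_0$ is bounded away from zero.

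By (i), (ii) and dominated convergence, $\E\,\omega_\epsilon(Z)\to0$ under both $P$ and $Q$. Hence (iii) holds whenever the imputations are drawn from a density $\wh p(y|x)\le Cp_0(y|x)$, where $p_0(y|x)$ is the true conditional density. YC's Conditions 5 and 6 give this bound when their fitted function is a density on the support of $Y$. Remark \ref{rek:iii} shows that (iii) cannot simply be deleted.

\section{Orthogonal moment functions}\label{sec:orth}

With $c_i=(1-\delta_i)/(1-\tau)$, the moment function of YC is
\begin{equation}\label{eq:psi}
\psi_i(\theta)=c_i\wh r(X_i)\{g(Z_i,\theta)-\wh m(X_i,\theta)\}+\frac{\delta_i}{\tau}\wh m(X_i,\theta).
\end{equation}
Let $\psi_i^0(\theta)$ be the same expression with $(r_0,m_0)$ in place of $(\wh r,\wh m)$. These oracle vectors are i.i.d.\ with mean $\mu(\theta)$. Put $\Omega(\theta)=\E\{\psi_1^0(\theta)^{\otimes2}\}$ and $\Omega=\Omega(\theta_0)$. At $\theta_0$,
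\[
v\T\Omega v=\frac{\E_Q\{r_0\operatorname{Var}(v\T g\mid X)\}}{1-\tau}+\frac{\E_Q\{(v\T m_0)^2\}}{\tau}.
\]
Since $r_0>0$ almost surely under $Q$, this vanishes only if $v\T g=0$ almost surely under $Q$. So $\Omega$ is positive definite, and we may define $\Sigma=(\Gamma\T\Omega^{-1}\Gamma)^{-1}$.

Write $\Delta r_i$ and $\Delta m_i(\theta)$ for the errors of $\wh r$ and $\wh m$ at $X_i$, and let $w_i=\delta_i/\tau-c_ir_0(X_i)$. Subtraction gives
\begin{equation}\label{eq:decomp}
\psi_i-\psi_i^0=c_i\,\Delta r_i\,\{g(Z_i,\theta)-m_0(X_i,\theta)\}-c_i\,\Delta r_i\,\Delta m_i+w_i\,\Delta m_i .
\end{equation}
The first term is conditionally centered, and the second is controlled by the product rate. The third has to be kept. Define
\[
S_N=\frac1{\sqrt N}\sum_{i=1}^N\psi_i^0(\theta_0),\qquad
B_N=\frac1{\sqrt N}\sum_{i=1}^Nw_i\,\Delta m_i(\theta_0).
\]
The central limit theorem gives $S_N\indist\cN(0,\Omega)$. We will control the EL through three summaries:
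\[
\bar\psi(\theta)=\frac1N\sum_i\psi_i(\theta),\qquad
V(\theta)=\frac1N\sum_i\psi_i(\theta)^{\otimes2},\qquad
b(\theta)=\frac{\max_i\norm{\psi_i(\theta)}}{\sqrt N}.
\]

\begin{lem}\label{lem:mom}
Under Conditions \ref{con:1}--\ref{con:3} and \eqref{eq:rate}:
\begin{itemize}
\item[(i)] $\sqrt N\,\bar\psi(\theta_0)=S_N+B_N+o_p(1)$.
\item[(ii)] $\bar\psi(\theta)\inprob\mu(\theta)$, $V(\theta)\inprob\Omega(\theta)$ and $b(\theta)\inprob0$ uniformly on $\Theta$, and the limits are continuous.
\item[(iii)] If $\theta_N\inprob\theta_0$, then $\bar\psi(\theta_N)-\bar\psi(\theta_0)=\{\Gamma+o_p(1)\}(\theta_N-\theta_0)$.
\end{itemize}
\end{lem}

The lemma needs neither sample splitting nor a complexity bound. In particular, $\wh r$ may be fitted on the whole sample by any method that satisfies Condition \ref{con:3}(ii) and \eqref{eq:rate}.

\section{Estimation of nuisance functions}\label{sec:nuis}

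By Bayes' rule, $\E(w_i\mid X_i)=0$. Thus $B_N$ is small if $\wh m$ is consistent and unrelated to the labels $\delta_i$. However, $\wh m$ is trained on exactly the points with $\delta_i=0$. The next theorem gives two ways to control this dependence.

\begin{thm}\label{thm:B}
Assume Conditions \ref{con:1}, \ref{con:2} and \ref{con:3}(ii).

\noindent(i) Split $\{1,\dots,N\}$ into a fixed number of nonrandom folds, and draw the imputations in each fold from a model fitted outside that fold. If $\cE_N(\wh m_{\theta_0})=o_p(1)$, then $B_N=o_p(1)$.

\noindent(ii) Let $\tilde p$ be a fixed density with $\tilde p(y)\le Mp_0(y|x)$. Let $\cG_N$ be a nonrandom class of functions $f(y,x)\in[0,M]$ with $\int f(y,x)\tilde p(y)\,dy\ge1/M$ and with pseudo-dimension at most $K_N$, where $K_N\ge1$. Choose $\wh f\in\cG_N$ using the whole sample. Given the sample and $\wh f$, draw all imputations independently, $\kappa\ge N/M$ at each $X_i$, from the density proportional to $\wh f(y,X_i)\tilde p(y)$. Then
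\begin{equation}\label{eq:Bbound}
\norm{B_N}\le O_p(1)\,\{\cE_N(\wh m_{\theta_0})+N^{-1/2}\}\sqrt{K_N\log N}.
\end{equation}
\end{thm}

Part (ii) has the form of YC's imputation method. For a conditional density of smoothness $\beta_2$, the class size that balances approximation and estimation error is $K_N\asymp N^{(d+1)/(2\beta_2+d+1)}$. The error rate they report is then $\sqrt{K_N/N}$ up to logarithms. At that rate, \eqref{eq:Bbound} tends to zero if $\beta_2>(d+1)/2$.

\section{Empirical likelihood inference}\label{sec:el}

The negative log EL ratio is
\[
\ell_N(\theta)=\inf\Big\{-\sum_{i=1}^N\log(Np_i)\ :\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\psi_i(\theta)=0\Big\},
\]
with $\inf\emptyset=\infty$. Let $\wh\theta$ minimize $\ell_N$ over $\Theta$, exactly or up to $o_p(1)$, and put $R_N(\theta_0)=2\ell_N(\theta_0)-2\ell_N(\wh\theta)$.

\subsection{Asymptotic results}

All that we need to know about the EL is the following deterministic lemma.

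\begin{lem}\label{lem:el}
For any $\psi_1,\dots,\psi_N\in\mathbb R^r$, define $\ell_N$, $V$ and $b$ as above, and let $s=\sqrt N\,\bar\psi$.
\begin{itemize}
\item[(i)] If $b\le1/2$, then $\norm s\le\ell_N+\norm V$.
\item[(ii)] If $V$ is invertible and $\rho=b\norm{V^{-1}s}\le1/2$, then $|\ell_N-q/2|\le\rho q$, where $q=s\T V^{-1}s$.
\end{itemize}
\end{lem}

Let $H=\Sigma\Gamma\T\Omega^{-1}$ and $h_N=-H(S_N+B_N)$.

\begin{thm}\label{thm:main}
Assume Conditions \ref{con:1}--\ref{con:3} and \eqref{eq:rate}. Then $B_N=O_p(1)$ if and only if $\ell_N(\theta_0)=O_p(1)$, and in that case
\begin{equation}\label{eq:exp}
\sqrt N(\wh\theta-\theta_0)=h_N+o_p(1),\qquad R_N(\theta_0)=h_N\T\Sigma^{-1}h_N+o_p(1).
\end{equation}
In particular, if $B_N=o_p(1)$, then
\begin{equation}\label{eq:limits}
\sqrt N(\wh\theta-\theta_0)\indist\cN(0,\Sigma),\qquad R_N(\theta_0)\indist\chi^2_p,\qquad 2\ell_N(\theta_0)\indist\chi^2_r .
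\end{equation}
\end{thm}

By Theorem \ref{thm:B}(i), Conditions \ref{con:1}--\ref{con:3} and \eqref{eq:rate} suffice for \eqref{eq:limits} when the imputation model is cross-fitted. In the whole-sample setting of Theorem \ref{thm:B}(ii), it is enough to add that the bound \eqref{eq:Bbound} tends to zero.

The expansion also shows what is necessary. When $B_N=O_p(1)$, the efficient representation $\sqrt N(\wh\theta-\theta_0)=-HS_N+o_p(1)$ holds if and only if $HB_N=o_p(1)$. For $r=p$ this is exactly $B_N=o_p(1)$. The $\chi^2_r$ limit that YC state for $R_N(\theta_0)$ belongs to $2\ell_N(\theta_0)$, and the two limits differ when $r>p$.

\subsection{The rate assumption is not sufficient}\label{sec:counter}

Let $\tau=1/2$ and $P=Q$, with $X$ uniform on $[0,1]^d$ and $Y$ independently uniform on $[-1/2,1/2]$. Take $g(z,\theta)=y-\theta$ and $\Theta=[-1,1]$. Then $p=r=1$, $\theta_0=0$ and $\Sigma=1/6$.

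We use YC's Kullback--Leibler estimators. If $N_S$ and $N_T$ are the source and target sample sizes, these minimize
\[
\frac1{N_S}\sum_{\delta_i=0}a(X_i)-\frac1{N_T}\sum_{\delta_i=1}\log a(X_i)
\quad\text{and}\quad
\frac1{N_S}\sum_{\delta_i=0}\{f(Y_i^*,X_i)-\log f(Y_i,X_i)\}
\]
over $a\in\mathcal F_N$ and $f\in\cG_N$, giving $\wh r$ and $\wh f$ respectively. The $Y_i^*$ are independent auxiliary draws, here uniform on $[-1/2,1/2]$. Let $\mathcal F_N$ consist of the constants in $[1/2,2]$. Cut the cube into $N^3$ slabs of equal volume. For integers $K_N\ge1$ with $K_N\log N=o(N)$, let
\[
\cG_N=\{\,1+y\,\mathbf 1(x\in A)\ :\ A\text{ is a union of at most }K_N\text{ slabs}\,\}.
\]
Each member is a density in $y$. Draw $\kappa=N$ imputations from $\wh f(\cdot,X_i)$ at each $X_i$, and let $\wh\theta$ be the exact EL maximizer.

\begin{thm}\label{thm:counter}
This example satisfies Conditions \ref{con:1}--\ref{con:3} above and Conditions 1--7 of YC, for any smoothness indices $\beta_1,\beta_2\ge1$. The class $\cG_N$ has pseudo-dimension $K_N$. Moreover,
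\[
\cE_N(\wh r)=0,\qquad\sup_\theta\cE_N(\wh m_\theta)=O_p(\sqrt{K_N/N}),\qquad B_N=-\frac{K_N}{6\sqrt N}+o_p(1).
\]
If $K_N/\sqrt N\to c<\infty$, then $\sqrt N(\wh\theta-\theta_0)\indist\cN(-c/6,\Sigma)$. If $K_N/\sqrt N\to\infty$, then $\sqrt N(\wh\theta-\theta_0)\inprob-\infty$ and $R_N(\theta_0)\inprob\infty$.
\end{thm}

The product of the errors is zero at every $\theta$, so the choice $K_N=\lceil N^{3/5}\rceil$ contradicts Theorems 5.1 and 5.2 of YC. This is the balancing class size for $d=2$ and $\beta_2=1$. More generally, $K_N=\lceil N^{(d+1)/(2\beta_2+d+1)}\rceil$ gives a counterexample whenever $1\le\beta_2\le(d+1)/2$, which complements the range found in Section \ref{sec:nuis}.

\begin{rek}\label{rek:iii}
Condition \ref{con:3}(iii) cannot be dropped even if $B_N=0$. In the same population, redefine $g(z,\theta)=-\theta-\tanh(y\theta)/y$ for $y\ge1$, outside the support of $Y$. Take $\wh r=1$, and impute $0$ at the source points and $N^{1/4}$ at the target points. Then $\sup_\theta\cE_N(\wh m_\theta)\le N^{-1/4}$ and $B_N=0$. With probability tending to one, the EL maximizer is the root of
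\[
\theta+N^{-1/4}\tanh(N^{1/4}\theta)=N_T^{-1}\sum_{\delta_i=0}Y_i .
\]
This root is $O_p(N^{-1/2})$, and on that scale the left side is $\{2+o_p(1)\}\theta$. Hence $\sqrt N\,\wh\theta\indist\cN(0,\Sigma/4)$.
\end{rek}

\section{Discussion}\label{sec:disc}

The two nuisance estimators play different roles. The error of the density ratio multiplies response residuals that it has never used, so it can be fitted on the whole sample. The error of the imputation model multiplies label residuals that determined its training set, and this produces $B_N$. Under Conditions \ref{con:1}--\ref{con:3} and \eqref{eq:rate}, controlling that sum is all that remains for efficient EL inference. We have not treated the growing-dimension results of YC, or estimating functions that are not differentiable, such as those for quantiles.

\appendix
\section{Proof of the main theorem}\label{app:main}

\subsection{Proof of Lemma \ref{lem:mom}}

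(i) Fix any $\theta$. Let $e_i=g(Z_i,\theta)-m_0(X_i,\theta)$, and let $A_i=c_i\,\Delta r_i\,e_i$ be the first term of \eqref{eq:decomp}. Given the covariates, the labels and $\wh r$, the $e_i$ are independent and centered. Hence, for every $t>0$,
\[
\E\Big\lVert\frac1{\sqrt N}\sum_iA_i\Big\rVert^2=\E\norm A_N^2
\le Ct\,\E\norm{\Delta r}_N^2+C\,\E_P\{\norm e^2\mathbf 1(\norm e^2>t)\}.
\]
The variable $\norm{\Delta r}_N$ is bounded and $o_p(1)$. Letting $N\to\infty$ and then $t\to\infty$ shows that the two equal quantities on the left tend to zero. At $\theta_0$, the normalized sum of the second term of \eqref{eq:decomp} has norm at most $C\sqrt N\norm{\Delta r}_N\norm{\Delta m}_N=o_p(1)$. This proves (i). Since $c_i\Delta r_i$ and $w_i$ are bounded, we also have, for each $\theta$,
\begin{equation}\label{eq:point}
\norm{\psi(\theta)-\psi^0(\theta)}_N\le\norm A_N+C\norm{\Delta m(\theta)}_N=o_p(1).
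\end{equation}

(ii) Put
\[
D_\epsilon=\frac1N\sum_i\Big\{(1-\delta_i)\,\omega_\epsilon(Z_i)+\frac1\kappa\sum_\nu\omega_\epsilon(X_i,\tilde Y_i^\nu)\Big\}.
\]
By Condition \ref{con:3}, $\lim_{\epsilon\to0}\limsup_N\E D_\epsilon=0$. In \eqref{eq:psi}, the coefficients of $g(Z_i,\theta)$ and $\wh m(X_i,\theta)$ are bounded and do not depend on $\theta$. Jensen's inequality therefore gives
\begin{equation}\label{eq:mod}
\sup_{\norm{\theta-\theta'}\le\epsilon}\norm{\psi(\theta)-\psi(\theta')}_N^2
+\sup_{\norm{\theta-\theta_0}\le\epsilon}\norm{\partial\bar\psi(\theta)-\partial\bar\psi(\theta_0)}\le CD_\epsilon .
\end{equation}
For a unit vector $v$, each of the maps
\[
a\mapsto\frac1N\sum_ia_i,\qquad a\mapsto\norm{v\T a}_N,\qquad a\mapsto\frac{\max_i\norm{a_i}}{\sqrt N}
\]
is 1-Lipschitz for $\norm\cdot_N$. At the i.i.d.\ array $\psi^0(\theta)$ they converge in probability to $\mu(\theta)$, $\{v\T\Omega(\theta)v\}^{1/2}$ and $0$. The first two limits are the law of large numbers. The third holds because a finite second moment gives $N\Prob\{\norm{\psi_1^0(\theta)}^2>tN\}\to0$ for each $t>0$. All three limits are continuous in $\theta$ by dominated convergence.

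By \eqref{eq:point}, the same limits hold at $\psi(\theta)$, simultaneously for all $\theta$ in a finite $\epsilon$-net of $\Theta$. By \eqref{eq:mod}, moving to the nearest point of the net changes each map by at most $(CD_\epsilon)^{1/2}$. Letting $N\to\infty$ and then $\epsilon\to0$ gives uniform convergence. The values $v\T Vv$ for finitely many $v$ determine $V$ linearly, so (ii) follows.

(iii) For a unit vector $v$, \eqref{eq:mod} gives
\[
\big\lVert\partial\bar\psi(\theta_0)v-\epsilon^{-1}\{\bar\psi(\theta_0+\epsilon v)-\bar\psi(\theta_0)\}\big\rVert\le CD_\epsilon .
\]
By (ii), the difference quotient converges in probability to $\epsilon^{-1}\mu(\theta_0+\epsilon v)$, which tends to $\Gamma v$ as $\epsilon\to0$. Thus $\partial\bar\psi(\theta_0)\inprob\Gamma$. On the event $\norm{\theta_N-\theta_0}\le\epsilon$, the average of $\partial\bar\psi$ over the segment from $\theta_0$ to $\theta_N$ is within $CD_\epsilon$ of $\partial\bar\psi(\theta_0)$. This proves (iii). \qed

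\subsection{Proof of Lemma \ref{lem:el}}

We use the Taylor bound
\begin{equation}\label{eq:log}
|\log(1+u)-u+u^2/2|\le|u|^3\qquad(|u|\le1/2).
\end{equation}
For $t\in\mathbb R^r$ put $u_i=t\T\psi_i/\sqrt N$, so that $\sum_iu_i=t\T s$, $\sum_iu_i^2=t\T Vt$ and $|u_i|\le b\norm t$. Suppose that $b\norm t\le1/2$. Any feasible weights satisfy $\sum_ip_i(1+u_i)=1$, so $\log x\le x-1$ gives $\sum_i\log\{Np_i(1+u_i)\}\le0$. Hence
\begin{equation}\label{eq:dual}
\ell_N\ge\sum_i\log(1+u_i).
\end{equation}
This holds trivially if no weights are feasible.

(i) Take a unit vector $t$ with $t\T s=\norm s$. By \eqref{eq:log}, $\log(1+u_i)\ge u_i-u_i^2$, so \eqref{eq:dual} gives $\ell_N\ge\norm s-\norm V$.

(ii) Take $t=V^{-1}s$. Then $\sum_iu_i=\sum_iu_i^2=q$, $|u_i|\le\rho$, and $\sum_i(1-u_i)\psi_i=\sqrt N(s-Vt)=0$. So the weights $p_i=(1-u_i)/(N-q)$ are feasible. Since $N\log(1-q/N)\le-q$,
\[
\sum_i\log(1+u_i)\ \le\ \ell_N\ \le\ -\sum_i\log(1-u_i)-q .
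\]
By \eqref{eq:log}, both ends are within $\sum_i|u_i|^3\le\rho q$ of $q/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $s(\theta)=\sqrt N\,\bar\psi(\theta)$ and $\xi=S_N+B_N$. By Lemmas \ref{lem:mom}(ii) and \ref{lem:el}(i), with probability tending to one,
\begin{equation}\label{eq:coer}
\norm{s(\theta)}\le\ell_N(\theta)+C\qquad\text{for all }\theta\in\Theta .
\end{equation}
Since $s(\theta_0)=\xi+o_p(1)$ and $S_N=O_p(1)$, it follows that $\ell_N(\theta_0)=O_p(1)$ implies $B_N=O_p(1)$.

Now suppose that $B_N=O_p(1)$, and let $h=O_p(1)$ be any random sequence. The point $\theta_0+h/\sqrt N$ lies in $\Theta$ with probability tending to one. At this point Lemma \ref{lem:mom} gives $s=\xi+\Gamma h+o_p(1)$, $V\inprob\Omega$ and $b\inprob0$. Lemma \ref{lem:el}(ii) and completion of the square yield
\begin{equation}\label{eq:quad}
\begin{aligned}
2\ell_N(\theta_0+h/\sqrt N)&=(\xi+\Gamma h)\T\Omega^{-1}(\xi+\Gamma h)+o_p(1)\\
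&=J_N+(h-h_N)\T\Sigma^{-1}(h-h_N)+o_p(1),
\end{aligned}
\end{equation}
where $J_N=\xi\T\Omega^{-1}\xi-h_N\T\Sigma^{-1}h_N$ does not depend on $h$.

Taking $h=0$ shows that $\ell_N(\theta_0)=O_p(1)$. Hence $\ell_N(\wh\theta)=O_p(1)$, and $s(\wh\theta)=O_p(1)$ by \eqref{eq:coer}. Lemma \ref{lem:mom}(ii) then gives $\mu(\wh\theta)\inprob0$. The continuous function $\mu$ has only one zero on the compact set $\Theta$, so $\wh\theta\inprob\theta_0$. For $\wh h=\sqrt N(\wh\theta-\theta_0)$, Lemma \ref{lem:mom}(iii) gives
\[
\{\Gamma+o_p(1)\}\wh h=s(\wh\theta)-s(\theta_0)=O_p(1).
\]
Since $\Gamma$ has rank $p$, we have $\wh h=O_p(1)$.

We may therefore apply \eqref{eq:quad} at both $\wh h$ and $h_N$. Minimality of $\wh\theta$ gives
\[
(\wh h-h_N)\T\Sigma^{-1}(\wh h-h_N)\le o_p(1),
\]
which is the first part of \eqref{eq:exp}. Subtracting \eqref{eq:quad} at $\wh h$ from \eqref{eq:quad} at $0$ gives the second part.

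If $B_N=o_p(1)$, then $\xi\indist\cN(0,\Omega)$. Since $H\Omega H\T=\Sigma$, we also have $h_N\indist\cN(0,\Sigma)$. The limits \eqref{eq:limits} follow from \eqref{eq:exp} and from \eqref{eq:quad} at $h=0$. \qed

\section{Proofs of the other results}\label{app:rest}

\subsection{Proof of Theorem \ref{thm:B}}

Throughout, $\theta=\theta_0$. Given $X_1,\dots,X_N$, the $w_i$ are independent, centered and bounded.

(i) Fix a fold $I$. Condition on all the covariates, on the observations outside $I$, and on the random numbers used for fitting and imputation. For $i\in I$, the $\Delta m_i$ are then constants, while the $w_i$ remain independent and centered. The contribution of $I$ to $B_N$ has conditional second moment at most $CN^{-1}\sum_{i\in I}\norm{\Delta m_i}^2=o_p(1)$. By the conditional Chebyshev inequality and bounded convergence, this contribution is $o_p(1)$. Now sum over the folds.

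(ii) Write $B(a)=N^{-1/2}\sum_iw_ia_i$, so that $\norm{B(a)}\le C\sqrt N\norm a_N$. Define
\[
m_f(x)=\frac{\int gf\tilde p\,dy}{\int f\tilde p\,dy},\qquad\gamma^2(x)=\int\norm g^2\tilde p\,dy .
\]
We have $\E\gamma^2(X)\le M\E\norm{g(Z,\theta_0)}^2<\infty$, so $\norm\gamma_N=O_p(1)$. Given the sample and $\wh f$, the vectors $\wh m(X_i)-m_{\wh f}(X_i)$ are independent and centered, with second moments at most $C\gamma^2(X_i)/\kappa$. Therefore
\begin{equation}\label{eq:mc}
\norm{B(\wh m-m_{\wh f})}+\norm{\wh m-m_{\wh f}}_N=O_p(N^{-1/2}).
\end{equation}

For $f,f'\in\cG_N$ we have $\norm{m_{f'}}\le M^2\gamma$ and
\[
m_f-m_{f'}=\frac{\int(g-m_{f'})(f-f')\tilde p\,dy}{\int f\tilde p\,dy}.
\]
By the Cauchy--Schwarz inequality, $\norm{m_f-m_{f'}}_N\le C\norm\gamma_N\norm{f-f'}_{L_2(\lambda)}$. Here $\lambda$ is the product of $\tilde p(y)\,dy$ and the probability measure with mass proportional to $\gamma^2(X_i)$ at $X_i$. If $\norm\gamma_N=0$, any $\lambda$ will do.

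We use the following covering bound (van der Vaart and Wellner, 1996, Theorem 2.6.7). Consider a class of $[0,M]$-valued functions with pseudo-dimension at most $K$, where $K\ge1$. For every probability measure $\lambda$ and $0<\epsilon<1$, the class contains an $\epsilon M$-net in $L_2(\lambda)$ of size at most $(C_0/\epsilon)^{2K}$, with $C_0$ universal.

Take $\epsilon=1/N$. The resulting net has at most $N^{CK_N}$ members and depends only on the covariates. For an array $a$ determined by the covariates, Hoeffding's inequality in each coordinate gives
\[
\Prob\{\norm{B(a)}>Ct\norm a_N\mid X_1,\dots,X_N\}\le2re^{-t^2}.
\]
By a union bound, with probability tending to one, every $f$ in the net satisfies
\[
\norm{B(m_f-m_0)}\le C\sqrt{K_N\log N}\,\norm{m_f-m_0}_N .
\]
Choose the member $f$ nearest to $\wh f$. Then $\norm{m_f-m_{\wh f}}_N=O_p(N^{-1})$. Together with \eqref{eq:mc}, this gives
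\[
B_N=B(m_f-m_0)+O_p(N^{-1/2}),\qquad\norm{m_f-m_0}_N\le\cE_N(\wh m_{\theta_0})+O_p(N^{-1/2}),
\]
and \eqref{eq:Bbound} follows. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

The true density ratio, the true conditional density and the auxiliary density all equal $1$. They are thus smooth and positive, and both classes have approximation error zero. All members of both classes take values in $[1/2,2]$, so the losses have bounded second derivatives. The function $g$ is bounded, with $\partial g=-1$, $\E g^2=1/12+\theta^2$ and $\omega_\epsilon\le\epsilon^2$.

The class $\mathcal F_N$ has pseudo-dimension one. The subgraphs of $\cG_N$ can shatter a set of points only if the sets $A$ shatter their $x$-coordinates, which limits its size to $K_N$. They do shatter $K_N$ points in different slabs with $y=1/2$ and threshold $5/4$. This verifies the stated conditions.

The constant $1$ minimizes $a-\log a$, so $\wh r=r_0$. The criterion for $f$ equals
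\[
1+\frac1{N_S}\sum_{i:\ \delta_i=0,\ X_i\in A}\zeta_i,\qquad\zeta_i=Y_i^*-\log(1+Y_i).
\]
Two covariates share a slab with probability at most $1/N$. Also $\Prob(\zeta_i<0)\ge1/4$ and $K_N=o(N)$. So, with probability tending to one, all covariates lie in different slabs and more than $K_N$ source points have $\zeta_i<0$. On this event, the minimizing set $\wh A$ consists of the slabs of the $K_N$ source points with the smallest $\zeta_i$. It contains exactly $K_N$ source points and no target point.

The density $1+y$ has mean $1/12$. Hence, for every $\theta$,
\[
\Delta m_i=\tfrac1{12}\mathbf 1(X_i\in\wh A)+\varepsilon_i,
\]
where the $\varepsilon_i$ are conditionally independent and centered, with variances at most $1/N$. Since $w_i=2(2\delta_i-1)$, the claims about $\cE_N(\wh m_\theta)$ and $B_N$ follow.

Finally,
\[
\psi_i(\theta)=2(1-\delta_i)(Y_i-\Delta m_i)+2\delta_i(\Delta m_i-\theta).
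\]
We have $\ell_N\ge0$, with equality exactly where $\bar\psi=0$. The unique root of $\bar\psi$ is
\[
\frac1{N_T}\Big\{\sum_{\delta_i=0}Y_i-\frac{K_N}{12}+O_p(1)\Big\}.
\]
It tends to zero in probability, so with probability tending to one it lies in $\Theta$ and equals $\wh\theta$. Since $N/N_T\inprob2$ and $N^{-1/2}\sum_{\delta_i=0}Y_i\indist\cN(0,1/24)$, both limits for $\wh\theta$ follow. If $K_N/\sqrt N\to\infty$, then $|s(\theta_0)|\inprob\infty$ by Lemma \ref{lem:mom}(i). As $\ell_N(\wh\theta)=0$ with probability tending to one, \eqref{eq:coer} gives $R_N(\theta_0)\inprob\infty$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

Bravo, F., Escanciano, J. C. and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. \emph{Ann. Statist.} 48, 1--26.

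Chen, K. and Chiang, H. D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Advances in Neural Information Processing Systems} 35.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

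Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. \emph{Econometrica} 59, 1161--1167.

Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli} 19, 954--981.

Peng, H. and Schick, A. (2018). Maximum empirical likelihood estimation and related topics. \emph{Electron. J. Stat.} 12, 2962--2994.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

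Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. \emph{Ann. Statist.} 37, 490--517.

Yan, H. and Chen, S. X. (2024). Transfer learning for general estimating equations with diverging number of covariates. arXiv:2410.04398, version of October 2024.
\par}

\end{document}
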